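# Delay Multipliers Characterize Robust Existence and Stability of Variational Equilibria in Constrained Linear-Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic dynamic games with at least two agents, an invertible state matrix and a spectrally nondegenerate unconstrained equilibrium. The agents share a time-invariant convex constraint that holds strictly at the origin, may act through a stable filter, and either bounds the inputs or leaves every state feasible. We show that a variational open-loop Nash equilibrium exists at every feasible state, for every such constraint and all nearby game data, if and only if the plant is stable and a frequency inequality holds with a one-sided Zames–Falb multiplier. This condition does not require monotonicity. Under it, on any polytope of feasible states, a variational inequality with a sufficiently long finite horizon yields exactly these equilibria. Its receding-horizon implementation, with the shifted plan retained whenever it remains a solution, is exponentially stabilizing there.

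## I. Introduction

We study the regulation of a constrained linear system by self-interested agents with quadratic objectives. For a single agent, this problem has a complete theory: under standard assumptions the constrained linear quadratic regulator exists whenever the origin can be reached, and a finite horizon suffices to compute it [2], [3]. We ask which games admit the same theory.

The unconstrained open-loop Nash equilibrium (OL-NE) is described by coupled Riccati equations [4], [5]. Benenati and Grammatico [1] use their solution as the terminal condition of a non-symmetric variational inequality (VI). They prove that a solution of this VI extends to a constrained infinite-horizon OL-NE, *provided that a solution exists and ends in a terminal set*. Their region of attraction is defined by this proviso, and they report having no accurate a-priori estimate of it. The existence conditions in [6] likewise require the solvability of a complementarity system at the given initial state. Other stability results concern potential games [7], monotone games with an additional certificate [8] or stability filter [9], or unconstrained games [10].

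We determine when the proviso of [1] can be removed for all constraints at once. The key observation is that a delayed copy of a feasible trajectory from rest is again feasible. An equilibrium must therefore withstand deviations made of its own delays. This leads to a frequency inequality, which we call the *delay condition*, and it turns out that no weaker condition suffices robustly.

The multipliers involved are a one-sided subclass of those of O'Shea, Zames and Falb [11], [12], which were applied to quadratic programs in [13]. For absolute stability they are not necessary in general [14], although they become so for enlarged classes of systems [15], [16]. Our separation argument follows the lossless S-procedure of [17], also used in [15]. The main new step converts the absence of a multiplier into a feasible game that has no variational equilibrium.

Our contributions, for the games and constraints of Section II, are as follows:

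- Under the delay condition and for regular constraints, a variational OL-NE exists at every feasible state and is computed by a finite-horizon VI. The regions of attraction of [1] exhaust the feasible set as the horizon grows (Section III).
- If the non-strict version of the condition fails and the plant has no eigenvalue on the unit circle, we construct two polyhedral constraints. One leaves a feasible state without a variational OL-NE. The other allows the closed loop to leave the origin for all long horizons (Section IV-A).
- The delay condition is necessary and sufficient for existence under all regular constraints, and for long-horizon stability under all compact polyhedral constraints, when these properties must persist under small changes of the data (Section IV-B).

Section V gives two examples, including a non-monotone game that satisfies the condition.

## II. Notation and Problem Statement

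| Notation | Definition |
|---|---|
| $\mathrm{row},\ \mathrm{col}$ | row and column stacks |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert,\ \langle\cdot,\cdot\rangle$ | Euclidean norm, $\ell^2$ norm, $\ell^2$ inner product |
| $\mathrm{He}\,M$ | $(M+M^*)/2$ |
| $\mathbb T,\ \int$ | unit circle, average over it |
| $D$ | delay: $(Dv)[t]=v[t-1]$, $(Dv)[0]=0$ |
| $v(z)$ | $\sum_{t\ge0}v[t]z^t$, identified with the sequence $v$ |
| stable function | real rational function without poles in $\lvert z\rvert\le1$ |
| $\delta_k,\ e_1$ | unit impulse at $k$, first coordinate vector |
| $B,\ R,\ S_i$ | $\mathrm{row}(B_i)$, $\mathrm{blkdiag}(R_i)$, $B_iR_i^{-1}B_i^\top$ |

Agent $i\in\{1,\dots,N\}$ chooses $u_i[t]\in\mathbb R^m$, and $u=\mathrm{col}(u_i)$. The dynamics and objectives are

$$x[t+1]=Ax[t]+Bu[t],\qquad J_i=\tfrac12\sum_{t\ge0}\big(x[t]^\top Q_ix[t]+u_i[t]^\top R_iu_i[t]\big),\tag{1}$$

with $x[t]\in\mathbb R^n$.

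**Assumption 1.** $N\ge2$, $A$ is invertible, $Q_i=Q_i^\top\succeq0$ and $R_i=R_i^\top\succ0$.

The costates $p_i$ and the pseudo-gradient $g=\mathrm{col}(g_i)$ satisfy

$$p_i[t]=Q_ix[t]+A^\top p_i[t+1],\qquad g_i[t]=R_iu_i[t]+B_i^\top p_i[t+1].\tag{2}$$

Eliminating $u$, the vector $\zeta=\mathrm{col}(x,p_1,\dots,p_N)$ obeys

$$\zeta[t+1]=H\zeta[t]+Eg[t],\tag{3}$$

$$H=\begin{bmatrix}A+\sum_jS_jA^{-\top}Q_j&\mathrm{row}(-S_jA^{-\top})\\ \mathrm{col}(-A^{-\top}Q_j)&I_N\otimes A^{-\top}\end{bmatrix},\qquad E=\begin{bmatrix}BR^{-1}\\0\end{bmatrix}.$$

**Assumption 2.** $H$ has no eigenvalue on $\mathbb T$, and its stable invariant subspace is $\mathrm{Im}\,\mathrm{col}(I_n,P_1,\dots,P_N)$ for some matrices $P_i$.

This is [1, Assumption 3] with eigenvalues on $\mathbb T$ excluded, which makes it an open condition. The decaying solutions of (3) with $g=0$ have $p_i=P_ix$ and $u=Kx$. Here $K$ is the unconstrained OL-NE gain, and $\bar A=A+BK$ is Schur.

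A *constraint* has the form

$$\xi[t+1]=A_c\xi[t]+B_c\,\mathrm{col}(x[t],u[t]),\qquad y[t]:=\mathrm{col}(s[t],u[t])\in\mathbb Y,\tag{4}$$

where $s=\mathrm{col}(x,\xi)$, $A_c$ is Schur, and $\mathbb Y$ is closed and convex with $0\in\mathrm{int}\,\mathbb Y$. Without $\xi$, this covers the jointly convex constraints of [1]. The cost-free state $\xi$ accommodates, for instance, rate limits and moving-average budgets.

An input is *admissible* at $s_0$ if $y\in\ell^2$ and (4) holds for all $t$. The *feasible set* $\mathcal F$ consists of the states that have an admissible input. The constraint is *regular* if $u$ is bounded on $\mathbb Y$, or if $\mathcal F$ is the whole space.

**Definition 1.** An admissible input $u$ is a *variational OL-NE* at $s_0$ if (2) has a solution $p\in\ell^2$ such that

$$\langle g,u'-u\rangle\ge0\tag{5}$$

for every $u'$ admissible at $s_0$.

Let $(\Delta x,\Delta u_i)\in\ell^2$ be a trajectory of $(A,B_i)$ from rest. Summation by parts in (2) gives

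$$\langle g_i,\Delta u_i\rangle=\langle R_iu_i,\Delta u_i\rangle+\langle Q_ix,\Delta x\rangle.\tag{6}$$

By convexity, no admissible unilateral deviation from a variational OL-NE is profitable.

We now recall the controller of [1]. Let $\mathcal U_T(s_0)$ be the set of inputs of length $T$ that satisfy (4) for $t<T$. Let $F_T(u|x_0)=(g[t])_{t<T}$, computed from (2) with $p_i[T]=P_ix[T]$. This is the operator of [1, Proposition 2]. The problem $\mathrm{VI}_T(s_0)$ is to find $u\in\mathcal U_T(s_0)$ such that

$$\langle F_T(u|x_0),u'-u\rangle\ge0\qquad\forall u'\in\mathcal U_T(s_0).$$

The *continuation* of an input of length $T$ uses $u=Kx$ and $p_i=P_ix$ from time $T$ on, so that $g[t]=0$ for $t\ge T$.

The controller applies the first input of a solution of $\mathrm{VI}_T(s[t])$. As in [1, Assumption 4], it selects the shifted continuation of the previous plan whenever that is a solution. Otherwise, and at time $0$, the selection is arbitrary. A *closed-loop trajectory* is any trajectory consistent with this rule, and stability refers to all of them.

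Let $\mathbb X_f$ be the set of states from which $u=Kx$ is admissible. It is a neighborhood of the origin, so $\mathcal F$ contains the region of attraction of every controller that respects (4). Following [1], define

$$\mathcal X_T=\{s_0:\ \mathrm{VI}_T(s_0)\text{ has a solution with }s[T]\in\mathbb X_f\}.$$

The continuation of such a solution is a variational OL-NE.

## III. Equilibria Under the Delay Condition

### A. The game in the frequency domain

Let $G_i(z)=z(I-zA)^{-1}B_i$ and $G=\mathrm{row}(G_i)$. If $A$ has no eigenvalue on $\mathbb T$, define

$$\Pi(z)=R+\mathrm{col}\big(G_i(z)^*Q_i\big)\,G(z),\qquad z\in\mathbb T.$$

**Definition 2.** The game satisfies the *delay condition* if $A$ is Schur and there is a polynomial $h(z)=\sum_{k\ge1}h_kz^k$, with $h_k\ge0$ and $\sum_kh_k<1$, such that

$$\mathrm{He}\big[(1-h(\bar z))\,\Pi(z)\big]\succ0\qquad\forall z\in\mathbb T.\tag{7}$$

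The condition does not involve the constraint or the horizon. For a fixed degree of $h$, it is a convex feasibility problem. The next proposition shows that monotonicity corresponds to $h=0$.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $A$ have no eigenvalue on $\mathbb T$. Then $F_T$ is monotone for all $T$ if and only if $A$ is Schur and $\mathrm{He}\,\Pi\succeq0$ on $\mathbb T$.

*Proof.* See Appendix A.

### B. Receding-horizon equilibria on the feasible set

**Theorem 1.** Let Assumption 1 and the delay condition hold. Then Assumption 2 holds and, for every constraint and every $T$, $\mathrm{VI}_T(s_0)$ has a solution whenever $\mathcal U_T(s_0)\ne\emptyset$.

Suppose also that the constraint is regular, and let $\mathbb K$ be the convex hull of finitely many points of $\mathcal F$. There are $T_0$, $C$ and $\lambda\in(0,1)$ such that, for all $s_0\in\mathbb K$ and $T\ge T_0$:

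1. A variational OL-NE at $s_0$ exists, and these equilibria are exactly the continuations of the solutions of $\mathrm{VI}_T(s_0)$.
2. Every closed-loop trajectory from $s_0$ is defined for all times, is a variational OL-NE, and satisfies $|s[t]|\le C\lambda^t|s_0|$.

In particular, $\bigcup_T\mathcal X_T=\mathcal F$.

*Proof.* See Appendix B.

Every compact subset of $\mathrm{int}\,\mathcal F$ lies in such a set $\mathbb K$. The controller needs no terminal constraint, and the equilibria need not be unique.

## IV. Necessity of the Delay Condition

### A. Two constraints that defeat the game

Let $A$ have no eigenvalue on $\mathbb T$. The *weak delay condition* requires (7) with $\succeq$ in place of $\succ$, for some series $h=\sum_{k\ge1}h_kz^k$ with $h_k\ge0$ and $\sum_kh_k\le1$. It does not require $A$ to be Schur.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $A$ have no eigenvalue on $\mathbb T$, and suppose that the weak delay condition fails.

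1. There is a constraint (4), with $\mathbb Y$ a compact polyhedron, such that for every sufficiently large $T$ some closed-loop trajectory starts at the origin and leaves it.
2. There is a constraint (4), with $\mathbb Y$ a polyhedron and $\mathcal F$ the whole space, and a state at which no variational OL-NE exists. This state belongs to no $\mathcal X_T$.

*Proof.* See Appendix C.

### B. The characterization

A property holds *robustly* if it holds for all data $(A,B_i,Q_i,R_i)$ that satisfy Assumption 1 and lie in some neighborhood of the given data.

**Theorem 3.** Under Assumptions 1 and 2, the following are equivalent:

- (a) The delay condition holds.
- (b) Robustly, for every regular constraint, a variational OL-NE exists at every state in $\mathcal F$.
- (c) Robustly, for every constraint with $\mathbb Y$ a compact polyhedron, the origin is Lyapunov stable in closed loop for all sufficiently large $T$.

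*Proof.* See Appendix D.

Thus robust existence alone forces open-loop stability of the plant and all the conclusions of Theorem 1. For stable plants, the transition is sharp in the input weight.

**Corollary 1.** Let Assumption 1 hold, let $A$ be Schur, and replace each $R_i$ by $rR_i$, $r>0$. There is $r^*\in[0,\infty)$ such that the delay condition holds exactly for $r>r^*$. For every $r<r^*$ at which Assumption 2 holds, both conclusions of Theorem 2 hold.

*Proof.* See Appendix D.

**Remark 1.** The necessity statements range over the class (4), and both constructions use the filter state. For one fixed constraint, the delay condition is only sufficient. The constraint in Theorem 2(2) allows unbounded inputs, and that result does not exclude non-variational generalized equilibria.

## V. Application Examples

### A. A non-monotone game

Let $N=2$, $R_i=r$ and $q_i[t+1]=\frac12q_i[t-3]+u_i[t]$, with state $(q_i[t],\dots,q_i[t-3])_{i=1,2}$. The matrix $A$ is invertible and Schur. For $j\ne i$, let

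$$x^\top Q_ix=\big(q_i[t-1]-2q_j[t]+q_j[t-1]+2q_j[t-2]-q_j[t-3]\big)^2.$$

Then

$$\Pi(z)=rI+\frac1{|1-z^4/2|^2}\begin{bmatrix}1&\beta(z)\\\beta(z)&1\end{bmatrix},\qquad\beta(z)=(2-z)(z-\bar z).$$

The function $(1-\bar z/2)\beta(z)$ is purely imaginary on $\mathbb T$. Hence (7) holds with $h=z/2$, and Theorem 1 applies for **every** $r>0$.

On the other hand, $\mathrm{He}\,\Pi(\mathrm i)$ has the eigenvalue $r-4$. By Proposition 1, monotonicity for all horizons fails when $r<4$. Positive weights on the objectives, as in Rosen's condition [18], do not restore it. If one pair of weights did, then by symmetry so would the swapped pair, and hence their sum.

### B. A scalar plant

Let $x[t+1]=0.9x[t]+u_1[t]+u_2[t]$, $Q_1=1$, $Q_2=7$ and $R_i=r$. Then

$$\mathrm{He}\,\Pi(z)=rI+|1-0.9z|^{-2}\begin{bmatrix}1&4\\4&7\end{bmatrix},$$

whose least eigenvalue over $\mathbb T$ is $r-100$, attained at $z=1$. Every multiplier in Definition 2 is real and positive there, so $r^*=100$.

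Dividing $J_2$ by $7$ makes $\Pi$ Hermitian and positive definite, and it only rescales a costate. Hence Assumption 2 holds for every $r$. For $r<100$, both failures in Theorem 2 occur for the original game, whereas Theorem 1 applies to the rescaled one. The delay condition can therefore guide the normalization of the objectives.

## VI. Conclusion

Under Assumptions 1 and 2, one frequency condition decides whether a linear-quadratic game robustly has variational equilibria at all feasible states, for all regular constraints. The same condition makes the receding-horizon VI exact and stabilizing on any polytope of feasible states, for long enough horizons. It remains open to characterize existence when only compact constraints are allowed, and to find efficient solvers for the non-monotone VIs covered by Theorem 1.

## Appendix

### A. Additional results and proof of Proposition 1

**Lemma 1.** Let Assumption 1 hold. Let $A$ have no eigenvalue on $\mathbb T$ and $n_u$ eigenvalues outside it. Then $\Pi$ is invertible on $\mathbb T$ if and only if $H$ has no eigenvalue there. In that case $\det\Pi$ has winding number $(N-1)n_u+n-n_H$, where $n_H$ is the number of stable eigenvalues of $H$.

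A related root count for policy games appears in [19].

*Proof.* Direct multiplication gives

$$\begin{bmatrix}I&\mathrm{row}(S_j)\\0&I_N\otimes A^\top\end{bmatrix}H=\begin{bmatrix}A&0\\-\mathrm{col}(Q_j)&I\end{bmatrix}.$$

In particular, $H$ is invertible. Multiply $I-zH$ by the leftmost matrix and take a Schur complement. Since $G_j^*=B_j^\top(zI-A^\top)^{-1}$ on $\mathbb T$,

$$(\det A)^N\det(I-zH)=\det(A-zI)^N\det(I-zA)\det\Big(I+\sum_jG_jR_j^{-1}G_j^*Q_j\Big).$$

The last factor equals $\det\Pi/\det R$. By the argument principle, its winding number is $(N+1)n-n_H-N(n-n_u)-n_u$. ∎

We repeatedly use the following fact. If a continuous loop $M(z)$ is invertible and $\mathrm{He}\,M\succeq0$, then $\det M$ has winding number zero. Indeed, the segment from $M(z)$ to $I$ consists of invertible matrices.

For $A$ as in Lemma 1, let $\chi$ be the least common denominator of the entries of $G$, with $\chi(0)=1$. It has no zero on $\mathbb T$. For $d=\chi f$, with $f$ a stable vector function, each $G_id_i$ is stable. Define the real numbers

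$$c_k(d)=\int\bar z^k\,d^*\Pi d,\qquad k\in\mathbb Z.$$

Take the trajectory $(x,u)=D^l(Gd,d)$ and the deviations $(\Delta x,\Delta u_i)=D^k(G_id_i,d_i)$. By Parseval's identity, the right side of (6), summed over $i$, equals $c_{k-l}(d)$.

We call $d$ a *pulse* if $f$ is a polynomial. Then $c(d)$ and the trajectory $(Gd,d)$ have finite support. Solving (2) backward gives finitely supported $p$ and $g$, with

$$\langle g,D^kd\rangle=c_k(d)\quad(k\ge0),\qquad F_T(d|0)=g\quad\text{for all large }T.\tag{8}$$

**Lemma 2.** Let $h$ have summable real coefficients. If $c_0(d)\ge\sum_{k\ge1}h_kc_k(d)$ for every pulse, then $\mathrm{He}[(1-h(\bar z))\Pi]\succeq0$ on $\mathbb T$.

*Proof.* The hypothesis says that $\int d^*\,\mathrm{He}[(1-h(\bar z))\Pi]\,d\ge0$. The integral is unchanged when $d$ is multiplied by a power of $\bar z$. By density of trigonometric polynomials, the inequality holds for all continuous $d$ with $d(\bar z)=\overline{d(z)}$. The integrand has equal values at conjugate points. Concentrating $d$ near a conjugate pair proves the claim for $z\ne\pm1$, and continuity gives the rest. ∎

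If $A$ is Schur, every $u\in\ell^2$ has a unique costate in $\ell^2$. Then $g=\mathcal Mu+\mathcal Ox_0$ for bounded operators $\mathcal M$ and $\mathcal O$, and (6) gives

$$\langle\mathcal Mu,u'\rangle=\int u'(z)^*\,\Pi(z)\,u(z).\tag{9}$$

*Proof of Proposition 1.* Sufficiency follows by applying (9) to the continuation of an input from $x_0=0$. Conversely, monotonicity and (8) give $c_0(d)\ge0$ for every pulse. Lemma 2 yields $\mathrm{He}\,\Pi\succeq0$, and Lemma 1 then gives $n_u=0$. ∎

### B. Proof of Theorem 1

Put $\eta=h(1)<1$. By (7) and (9), there is $\varepsilon>0$ with

$$\langle\mathcal Mu,u-h(D)u\rangle\ge\varepsilon\|u\|^2\qquad\forall u\in\ell^2.\tag{10}$$

By (7), $\Pi$ is invertible and $\det\Pi$ has winding number zero. Lemma 1 shows that $H$ has $n$ stable eigenvalues and none on $\mathbb T$. A decaying solution of (3) with $g=0$ and $x_0=0$ has $\mathcal Mu=0$. By (10) it has $u=0$, and hence $x=0$ and $p=0$. This proves Assumption 2.

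**Step 1: finite-horizon solvability.** Fix $u^\circ\in\mathcal U:=\mathcal U_T(s_0)$. A continuous VI on a nonempty compact convex set has a solution [20, Cor. 2.2.5]. Apply this on $\mathcal U\cap\{\|u\|\le j\}$ for integers $j>\|u^\circ\|$. By the sum rule for normal cones, the solution $u^j$ satisfies

$$\langle F_T(u^j|x_0)+\sigma_ju^j,\,u'-u^j\rangle\ge0\qquad\forall u'\in\mathcal U,$$

where $\sigma_j\ge0$, and $\sigma_j=0$ unless $\|u^j\|=j$. If some $\sigma_j=0$, we are done.

Otherwise, pass to a subsequence with $u^j/j\to v$ and $\sigma_j/(1+\sigma_j)\to\theta\in[0,1]$. The unit vector $v$ is a recession direction of $\mathcal U$. This means that its output from rest lies in the recession cone of $\mathbb Y$ for $t<T$. The same is then true of $v'$, the truncation of $h(D)v$.

Put $q=(1-\theta)F_T(v|0)+\theta v$. Testing with $u'=u^\circ$ and with $u'=u^j+v'$, normalizing, and taking limits gives $\langle q,v\rangle\le0\le\langle q,v'\rangle$. But (10), applied to the continuation of $v$ from rest, gives

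$$\langle q,v-v'\rangle\ge(1-\theta)\varepsilon+\theta(1-\eta)>0,$$

a contradiction.

**Step 2: a common formulation.** For $1\le T\le\infty$, call $u\in\ell^2$ *$T$-feasible* if (4) holds for $t<T$. Let $\mathcal E_T(s_0)$ be the set of $T$-feasible inputs that satisfy (5) against all $T$-feasible inputs. Thus $\mathcal E_\infty(s_0)$ is the set of variational OL-NE.

For finite $T$, the inputs from time $T$ on are free, so $g[t]=0$ for $t\ge T$. By Assumption 2, $p_i=P_ix$ and $u=Kx$ at those times. Hence $\mathcal E_T(s_0)$ consists exactly of the continuations of solutions of $\mathrm{VI}_T(s_0)$. Testing with inputs that agree with $u$ before time $t$ shows that

$$u\in\mathcal E_T(s_0),\ t<T\quad\Longrightarrow\quad u[t+\cdot]\in\mathcal E_{T-t}(s[t]).\tag{11}$$

Write $y=\mathcal Cs_0+\mathcal Gu$. Here $\mathcal Cs_0$ decays exponentially, and $\mathcal G$ is a causal convolution with exponentially decaying coefficients $\mathcal G_k$. Let $\mathbb Y$ contain the closed ball of radius $\gamma>0$ about $0$. For a $T$-feasible input, convexity gives $(h(D)y)[t]\in\eta\mathbb Y$ for $t<T$.

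**Step 3: uniqueness near the origin.** Let $\bar u,\bar y$ be generated by $u=Kx$. Choose $\varepsilon_0>0$ so that $|s_0|\le\varepsilon_0$ implies $\sup_t|\bar y[t]|\le(1-\eta)\gamma/2$.

For such $s_0$, take $u\in\mathcal E_T(s_0)$ and put $v=u-\bar u$, so that $g=\mathcal Mv$. The input $\bar u+h(D)v$ has output $h(D)y+(1-h(D))\bar y$ and is therefore $T$-feasible. By (5) and (10),

$$0\le\langle\mathcal Mv,h(D)v-v\rangle\le-\varepsilon\|v\|^2.$$

Thus $u=\bar u$.

**Step 4: a bounded correction.** We claim that for $s_0\in\mathbb K$ and every $T$-feasible $u$, there is $e$ such that $h(D)u+e$ is $T$-feasible and $\|e\|\le C_0$. The constant $C_0$ is independent of $s_0$, $u$ and $T$.

Suppose first that $\mathcal F$ is the whole space. Put $\theta=(1-\eta)/(1+\eta)$. Choose admissible inputs $u^\pm$ at $\pm s_0/\theta$, with outputs $y^\pm$. Taking convex combinations of fixed choices at the vertices bounds their norms uniformly. For $e=\theta(u^++h(D)u^-)$, the output of $h(D)u+e$ is

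$$h(D)y+\theta y^++\theta h(D)y^-.$$

It lies in $\mathbb Y$ for $t<T$, because $\eta+\theta+\theta\eta=1$.

Suppose next that $|u|\le b$ on $\mathbb Y$. Choose an admissible $u^\circ$ at $s_0$, with output $y^\circ$, again by convex combination. There is $t_1$, uniform on $\mathbb K$, such that

$$|y^\circ[t]|+|(h(D)\mathcal Cs_0)[t]|\le(1-\eta)\gamma/2\qquad(t\ge t_1).$$

Let $\phi[t]$ be $0$ up to $t_1$, rise linearly to $1$ over $\tau$ steps, and then remain $1$. The output of $u^\circ+\phi\,h(D)u$ equals $y^\circ$ up to $t_1$. For $t_1<t<T$, it is

$$\phi[t](h(D)y)[t]+y^\circ[t]-\phi[t](h(D)\mathcal Cs_0)[t]+\Delta[t],\qquad|\Delta[t]|\le\frac b\tau\sum_kk\|\mathcal G_k\|.$$

Choose $\tau$ so that the last bound is at most $(1-\eta)\gamma/2$. The input is then $T$-feasible. The claim follows with $e=u^\circ-(1-\phi)h(D)u$ for $t<T$, and $e=0$ afterwards.

**Step 5: conclusion.** For $u\in\mathcal E_T(s_0)$, Step 4, (5) and (10) give

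$$\varepsilon\|u\|^2\le C_0\|\mathcal M\|\,\|u\|+\|\mathcal Ox_0\|\,(2\|u\|+C_0).$$

Hence $\|y\|\le C_1$, uniformly in $T$ and $s_0\in\mathbb K$. Choose an integer $T_0>C_1^2/\varepsilon_0^2$, and let $T\in[T_0,\infty]$. Then $|s[t]|\le\varepsilon_0$ for some $t<T_0$. By (11) and Step 3, $u=Kx$ and $|y|\le\gamma/2$ from that time on. In particular, $u$ is admissible.

If $u'$ is $T_0$-feasible, then $u+\theta(u'-u)$ is admissible for small $\theta>0$. So (5) holds against every $T_0$-feasible input. It follows that $\mathcal E_T(s_0)$ is the same set for all $T\in[T_0,\infty]$. It is nonempty by Step 1. This proves part 1 and $\mathbb K\subseteq\mathcal X_T$.

The initial plan belongs to $\mathcal E_{T+t}(s_0)$ for every $t$. By (11), its shifts solve all subsequent VIs, so the controller follows it. If $|s_0|\le\varepsilon_0$, this is a trajectory of a stable linear system. Otherwise, $|s[t]|\le C_1|s_0|/\varepsilon_0$ up to $T_0$, and the trajectory follows that linear system afterwards. This proves part 2. ∎

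### C. Additional results and proof of Theorem 2

Throughout this subsection, the hypotheses of Theorem 2 hold.

**Lemma 3.** There is a pulse with

$$c_0<0,\qquad c_0<c_k\quad\forall k\ge1.\tag{12}$$

If $\Pi$ is not Hermitian everywhere on $\mathbb T$, the pulse can be chosen so that also $c_{-j}<c_0$ for some $j\ge1$.

*Proof.* Work in the space of real sequences on $\mathbb Z$ that vanish at infinity, with the supremum norm. Let $\mathcal K$ be the closure of $\{c(d):d\text{ a pulse}\}$. Let $\mathcal P$ be the open convex cone defined by (12).

The cone $\mathcal K$ is convex. Given pulses $d,d'$, let $d^{(1)},\dots,d^{(2M)}$ consist of $M$ copies of each, and form

$$M^{-1/2}\sum_lz^{2^lJ}d^{(l)}.$$

The nonzero differences $2^l-2^{l'}$ are distinct. For large $J$, the cross terms therefore have disjoint supports, and each has size $O(1/M)$. Thus $c(d)+c(d')\in\mathcal K$.

Suppose that $\mathcal K\cap\mathcal P=\emptyset$. By the Hahn–Banach theorem, a nonzero $\lambda\in\ell^1(\mathbb Z)$ is nonnegative on $\mathcal K$ and nonpositive on $\overline{\mathcal P}$. The latter set contains $\pm\delta_{-k}$, $\delta_k$ and $-(\delta_0+\dots+\delta_k)$ for all $k\ge1$. Hence

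$$\lambda_{-k}=0,\qquad\lambda_k\le0,\qquad\lambda_0\ge-\sum_{k\ge1}\lambda_k,$$

and $\lambda_0>0$. Lemma 2 with $h_k=-\lambda_k/\lambda_0$ gives the weak delay condition, a contradiction. Since $\mathcal P$ is open, some pulse satisfies (12).

For the second claim, let $\Phi$ be continuous and positive on $\mathbb T$, with $\Phi(\bar z)=\Phi(z)$. Approximating $\sqrt\Phi$ by real trigonometric polynomials shows that, for any pulse $d$, the Fourier coefficients of $\Phi\,d^*\Pi d$ belong to $\mathcal K$. The function

$$\varphi=|\chi|^2e_1^\top\Pi e_1$$

is positive, because the diagonal blocks of $\Pi$ are positive definite. Taking $d=\chi e_1$ and $\Phi=1/\varphi$ gives $\delta_0\in\mathcal K$.

It now suffices to find $c'\in\mathcal K\cap\mathcal P$ and $j\ge1$ with $c'_{-j}<\inf_{k\ge1}c'_k$. Adding a nonnegative multiple of $\delta_0$ then puts $c'_0$ strictly between these numbers. The resulting inequalities are open, so a pulse satisfies them.

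Since $\Pi$ is not Hermitian, the density argument of Lemma 2 gives a pulse whose sequence is not even. By convexity and openness, some pulse $d$ satisfies (12) and has $c_q\ne c_{-q}$ for some $q\ge1$. Normalize $c_0=-1$. If some $c_{-j}\le-1$ with $j\ge1$, take $c'=c$.

Otherwise, choose $\tau\in(0,1)$ with $c_k>-\tau$ for all $k\ne0$. Take $j$ larger than twice the support radius of $c$, and let $c'$ be the Fourier coefficients of $\Phi\,d^*\Pi d$, where

$$\Phi=\sum_{l\in\mathbb Z}\tau^{|l|}z^{lj}+\theta\,(z^{j+q}+z^{-j-q}).$$

This function is positive for small $|\theta|$, and

$$c'_j=-\tau+\theta c_{-q},\qquad c'_{-j}=-\tau+\theta c_q.$$

At $\theta=0$ we have $c'_0=-1$, and all entries with $k\notin\{0,\pm j\}$ exceed $-\tau$ by a fixed margin. A small $\theta$ of the appropriate sign gives the required $c'$. ∎

The next lemma lets a stable filter read off the coefficients of the delayed copies of $d$. Put $\Lambda=\chi(I-KG)$, a polynomial matrix. Call a real polynomial vector $f$ *generic* if $\Lambda(z)f(z)\ne0$ for $|z|\le1$.

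**Lemma 4.** Generic vectors are dense among those of degree at most $q$, for every $q\ge1$. Let $d=\psi\chi f$, where $f$ is generic and the scalar functions $\psi$ and $1/\psi$ are stable. Then there is a square stable $W$, with stable inverse, such that

$$W\,(d-KGd)=e_1.\tag{13}$$

*Proof.* The function $G_K=z(I-z\bar A)^{-1}B$ is stable, and

$$\chi G=G_K\Lambda,\qquad\chi I=(I+KG_K)\Lambda.$$

In the closed disk, $\Lambda$ is therefore invertible away from the zeros of $\chi$. At those zeros it is nonzero, since $\chi G$ is nonzero there by minimality of $\chi$. Thus $f$ is generic if its first two entries have nonzero resultant and $\Lambda f\ne0$ at finitely many points. These conditions exclude only a proper algebraic set.

By the Euclidean algorithm, there is a unimodular polynomial matrix $U$ with $U\Lambda f=f_0e_1$. The polynomial $f_0$ has no zero in the closed disk. Take $W=\mathrm{blkdiag}(1/(\psi f_0),I)\,U$. ∎

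*Proof of Theorem 2(1).* Choose a pulse $d=\chi f$ satisfying (12), with $f$ generic. Let its input, state, costate and pseudo-gradient $g$ vanish after time $t_0$. Define

$$\Xi(z)=-\sum_{k=0}^{t_0}g[t_0-k]^\top z^k.$$

Write $\Xi d=a+z^{t_0+1}b$, with polynomials $a,b$ and $\deg a\le t_0$. Use a stable filter to generate

$$\alpha=\Xi(D)u-D^{t_0+1}b(D)\,e_1^\top W(D)(u-Kx).$$

Every input $u$ from rest has $\alpha[t_0]=-\langle g,u\rangle$. For $u=d$, (8) and (13) give $\alpha[t]=-c_{t_0-t}$ for $t\le t_0$, and $\alpha[t]=0$ afterwards.

Impose $\alpha[t]\le-c_0$, together with a box on $y$ large enough to contain the trajectory of $d$. This is a compact polyhedron with $0$ in its interior, and $d$ is admissible. For $T>t_0$, the constraint at time $t_0$ says precisely that $\langle g,u-d\rangle\ge0$. Hence $d$ solves $\mathrm{VI}_T(0)$ for all $T>t_0$.

As in (11), its tails solve the subsequent VIs, so it generates a closed-loop trajectory. Its state is not identically zero, since otherwise $c_0=\langle Rd,d\rangle\ge0$. ∎

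*Proof of Theorem 2(2).* In Steps 1–4 we assume that $\Pi$ is not Hermitian everywhere.

**Step 1: shaping the sequence $c$.** Take the pulse $d^0$ from the second part of Lemma 3, with sequence $c^0$ supported in $[-L,L]$. Normalize it so that, for some $\kappa\in(0,1/2]$,

$$c^0_0=-1,\qquad c^0_k\ge-1+2\kappa\quad(k\ge1),\qquad c^0_{-j}<-1.$$

For $\rho\in(0,1)$, put

$$d=d^0+\sqrt{\frac{1-\rho^2}{\varphi(1)}}\ \frac{\chi e_1}{1-\rho z}.$$

The second term contributes $(\varphi/\varphi(1))\sum_k\rho^{|k|}z^k$ to $d^*\Pi d$. Since $|\chi|^2\Pi$ is a Laurent polynomial, the cross terms have coefficients $O(\sqrt{1-\rho})\,\rho^{|k|}$. Thus

$$c_k(d)=c^0_k+\rho^{|k|}(1+o(1))\qquad(\rho\uparrow1),\tag{14}$$

uniformly in $k$.

Write $d=\chi f/(1-\rho z)$. A sufficiently small perturbation of the coefficients of $f$ makes it generic and preserves (14). Next multiply $d$ by $1+\theta z^{L+1}$. This replaces $c_k$ by

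$$(1+\theta^2)c_k+\theta(c_{k-L-1}+c_{k+L+1}).$$

As $c_0=o(1)$ and $c_{\pm(L+1)}=1+o(1)$, some $\theta=o(1)$ makes $c_0=0$ and preserves (14).

For $\rho$ near $1$, Lemma 4 therefore applies to $d$, and

$$c_0=0,\quad c_k\ge\kappa\rho^k\ (k\ge1),\quad c_{-j}<0,\quad c_{-k}\ge0\ (k>L),\quad|c_k|\le C\rho^{|k|},\tag{15}$$

with $C$ independent of $\rho$. Fix such a $\rho$, neither a zero of $\chi$ nor an eigenvalue of $H$, with

$$\Gamma:=\rho^{2L}\Big(1+\frac\kappa{2C}\Big)>1.$$

**Step 2: the constraint.** The vectors $d(\rho)$ and $d(0)$ are nonzero. Choose $b_1,b_2$ with $b_1^\top d(\rho)=1$ and $b_2^\top d(0)=-2$. The sequences

$$\tilde g[t]=b_1\rho^t+b_2\delta_0[t],\qquad\tilde\zeta[t]=(\rho I-H)^{-1}Eb_1\rho^t-H^{-1}Eb_2\,\delta_0[t]$$

solve (3). They determine a trajectory $(\tilde x,\tilde u)$ with

$$\langle\tilde g,D^kd\rangle=\rho^k-2\delta_0[k].$$

The signal $\tilde u-K\tilde x$ is a response of an autonomous filter with eigenvalues $\rho$ and $0$. Include this filter in $\xi$, and call its output $\nu$. With $W$ from (13), also include a stable realization of

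$$\mathrm{col}(\alpha,\beta)=W(D)(u-Kx-\nu),$$

where $\alpha$ is scalar. Impose the polyhedral constraint

$$\alpha[t]\ge-1,\qquad|\beta[t]|_\infty\le1.$$

Since $W^{-1}$ is stable and $\bar A$ is Schur, every initial state has a square-summable trajectory with $\alpha=0$ and $\beta=0$. So $\mathcal F$ is the whole space.

For $\sigma>0$, choose the initial state with $x_0=\sigma\tilde x[0]$, $\nu=\sigma(\tilde u-K\tilde x)$, and $W$ at rest. By (13), every admissible trajectory has the form

$$(x,u)=\sigma(\tilde x,\tilde u)+\sum_{l\ge0}\alpha[l]\,D^l(Gd,d)+(x^\beta,u^\beta).$$

The last term is the response of a fixed stable filter to $\beta$, so it is uniformly bounded.

Suppose that this trajectory is a variational OL-NE. Put $w_l=\alpha[l]+1$ and $\mu_k=\langle g,D^kd\rangle$. Since $\alpha\in\ell^2$, we have $w_l\to1$. By (6), $\mu_k$ is a linear function of $(x,u)$ with summable coefficients, and

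$$\mu_k=\sigma(\rho^k-2\delta_0[k])+\sum_{l\ge0}c_{k-l}w_l+\Delta_k,\qquad|\Delta_k|\le\bar\Delta.\tag{16}$$

The constant $\bar\Delta>0$ is independent of $\sigma$ and of the equilibrium.

Adding $\theta D^kd$ to $u$ changes $\alpha[k]$ by $\theta$ and leaves all other constrained outputs unchanged. Therefore (5) implies

$$w_k\ge0,\qquad\mu_k\ge0,\qquad w_k\mu_k=0.\tag{17}$$

We show that (15)–(17) are incompatible for large $\sigma$.

**Step 3: forward propagation.** Let $\mathcal A=\{k\ge1:w_k>0\}$, and define the bounded sequence

$$a_k=\sigma\rho^k+\kappa\sum_{l<k}\rho^{k-l}w_l.$$

For $k\in\mathcal A$ we have $\mu_k=0$, so (15) and (16) give

$$C\sum_{k<l\le k+L}w_l\ge a_k-\bar\Delta.\tag{18}$$

We claim that

$$a_k<a^*:=2\bar\Delta\rho^{-L}\qquad\forall k\in\mathcal A.\tag{19}$$

Suppose that $a_k\ge a^*$ for some $k\in\mathcal A$. The sum in (18) is then at least $a_k/(2C)$. Let $k'$ be the last element of $\mathcal A$ in $(k,k+L]$. Since $a_{k'}\ge\rho^La_k\ge2\bar\Delta$, (18) gives a further element $k''\in\mathcal A\cap(k',k'+L]$. It satisfies

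$$a_{k''}\ge\rho^{2L}\Big(a_k+\kappa\frac{a_k}{2C}\Big)=\Gamma a_k.$$

Iterating contradicts the boundedness of $a$. This proves (19).

**Step 4: backward propagation.** Take $\sigma\ge a^*\rho^{-j}$. By (19), every element of $\mathcal A$ exceeds $j$.

Let $Y=\sup_{l\ge1}w_l$. If $Y>1$, it is attained at some $l\in\mathcal A$. Let $l+q$ be the next element of $\mathcal A$, which exists because $w_l\to1$. Applying (19) at $l$ and at $l+q$ gives

$$\sigma\rho^l\le a^*,\qquad\sum_{l'<l}\rho^{l-l'}w_{l'}\le\frac{a^*}\kappa,\qquad\sum_{l'>l}\rho^{l'-l}w_{l'}\le\frac{\rho^qY}{1-\rho}\le\frac{a^*}{\kappa(1-\rho)}.$$

Now (16) at $k=l-j\ge1$ yields

$$0\le\mu_{l-j}\le c_{-j}Y+\bar\Delta+\rho^{-j}a^*\Big(1+\frac{2C}{\kappa(1-\rho)}\Big).$$

Since $c_{-j}<0$, in all cases $Y\le Y^*$ for a constant $Y^*$ independent of $\sigma$. Finally, $c_0=0$ gives

$$0\le\mu_0\le-\sigma+\frac{CY^*}{1-\rho}+\bar\Delta.$$

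This is false for large $\sigma$.

**Step 5: the Hermitian case.** Suppose that $\Pi$ is Hermitian on $\mathbb T$. It is invertible by Lemma 1, so its inertia is constant. The weak delay condition fails for $h=0$, so a real vector $v$ satisfies $v^\top\Pi(1)v<0$.

For $\rho$ near $1$, the function $d=\sqrt{1-\rho^2}\,\chi v/(1-\rho z)$ has

$$c_k=\rho^{|k|}\big(\chi(1)^2v^\top\Pi(1)v+o(1)\big)<0\qquad\forall k.$$

This persists when $v$ is replaced by a nearby generic polynomial vector. Use this $d$ in Step 2. Then (16) and (17) give $0\le\mu_0\le-\sigma+\bar\Delta$, again a contradiction for large $\sigma$. ∎

### D. Additional results and proofs of Section IV-B

**Lemma 5.** Let Assumptions 1 and 2 hold, let $A$ have no eigenvalue on $\mathbb T$, and let the weak delay condition hold. Suppose that $A$ is Schur or that $\Pi(1)$ is not symmetric. Then $A$ is Schur, and the game with input weights $(1+\varepsilon)R_i$ satisfies the delay condition for every $\varepsilon>0$.

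*Proof.* Put $\psi(z)=1-h(\bar z)$, and let $Z$ be its zero set on $\mathbb T$. Off $Z$, we have $\mathrm{Re}\,\psi>0$. If $Z\ne\emptyset$, it is a finite group of roots of unity, and $\psi(\omega z)=\psi(z)$ for $\omega\in Z$. We first show that $\mathrm{He}\,\Pi(\omega)\succeq0$ for $\omega\in Z$.

Let $\vartheta$ be a limit point of $\arg\psi(z)$ as $z\to1$. By periodicity and conjugate symmetry,

$$\mathrm{He}\big[e^{\pm\mathrm i\vartheta}\Pi(\omega)\big]\succeq0\qquad(\omega\in Z).$$

If some limit point has $|\vartheta|<\pi/2$, adding the two inequalities proves the claim.

Otherwise, every $\Pi(\omega)$ is Hermitian. In particular $\Pi(1)$ is symmetric, so $A$ is Schur by hypothesis, and $\det\Pi$ has winding number zero. Moreover, for one fixed sign $\varsigma$, $\arg\psi$ tends to $\varsigma\pi/2$ at the start of each arc of $\mathbb T\setminus Z$ and to $-\varsigma\pi/2$ at its end.

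On each arc, the eigenvalues of $(\psi/|\psi|)\Pi$ are nonzero and have arguments in $[-\pi/2,\pi/2]$. The sum of these arguments, minus $Nm\arg\psi$, is a continuous argument of $\det\Pi$. Let $n_\omega$ count the negative eigenvalues of $\Pi(\omega)$. On the arc from $\omega$ to $\omega'$, this argument goes from $-\varsigma\pi n_\omega$ to $\varsigma\pi n_{\omega'}$. The winding number is therefore $\varsigma\sum_\omega n_\omega$. Hence every $n_\omega$ is zero, which proves the claim.

For sufficiently small $\theta>0$, it follows that

$$\mathrm{He}\big[(\psi+\theta)(\Pi+\varepsilon R)\big]\succeq\varepsilon(\mathrm{Re}\,\psi)R+\theta(\mathrm{He}\,\Pi+\varepsilon R)\succ0.$$

Indeed, the second term is positive definite near $Z$, and the first term dominates elsewhere. Dividing by $1+\theta$ and truncating the series gives (7) for $\Pi+\varepsilon R$.

Consequently, $\det(\Pi+\varepsilon R)$ has winding number zero. Letting $\varepsilon\downarrow0$ and using Lemma 1 gives $n_u=0$. ∎

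*Proof of Theorem 3.* The delay condition is open, and $\mathcal F$ contains a neighborhood of the origin. Thus Theorem 1 shows that (a) implies (b) and (c).

Assume (b) or (c). By Theorem 2, every sufficiently close game whose state matrix has no eigenvalue on $\mathbb T$ satisfies the weak delay condition.

Suppose that $A$ is not Schur. For small $\varepsilon>0$, the matrix $(1+\varepsilon)A$ is not Schur and has no eigenvalue on $\mathbb T$. For this state matrix,

$$\Pi_{12}(1)-\Pi_{21}(1)^\top=G_1(1)^\top(Q_1-Q_2)G_2(1).$$

We can make this expression nonzero by perturbing $B_1,B_2$ to be nonzero and adding a small positive semidefinite matrix to $Q_1$. This contradicts Lemma 5.

Hence $A$ is Schur. Applying Lemma 5 to the nearby game with weights $R_i/(1+\varepsilon)$ gives (a). ∎

*Proof of Corollary 1.* Inequality (7) holds for large $r$ with $h=0$. The set of $r$ for which the delay condition holds is open. It is closed upward because $\mathrm{Re}(1-h(\bar z))>0$. It therefore equals $(r^*,\infty)$.

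If $r<r^*$ satisfies Assumption 2, Lemma 5 shows that the weak delay condition fails at $r$. Theorem 2 applies. ∎
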